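\documentclass[12pt,a4paper,oneside]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools,mathrsfs,upgreek}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Sp}{\mathsf{S}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\df}{\coloneqq}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Rea}{\operatorname{Re}}

\title{Hoeffding's inequality for subordinate Markov models}
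\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this article, we determine how much of Hoeffding's inequality survives a random time change. Suppose that a bounded function of a Markov model satisfies the inequality from every starting point. After subordination with an aperiodic (in continuous time, spread out) step $\xi$, a deviation of size $\varepsilon t$ has probability at most $2\exp\{-c\varepsilon^2t/J(\varepsilon^{-2})\}$, where $J$ is an explicit integral of truncated moments of $\xi$. When $J$ is unbounded, we obtain a matching lower bound for discrete-time subordinators, using a non-irreducible model and an arbitrarily small relative perturbation of $\xi$. In particular, such a step preserves Hoeffding's inequality if it has a finite mean, and no weaker moment condition suffices. A finite moment of order $p\in[0,1)$ guarantees the bound $2\exp\{-c\varepsilon^{4-2p}t\}$, and the exponent $4-2p$ is optimal.
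\end{abstract}

\maketitle

\section{Introduction}\label{S1}

For independent and bounded random variables, Hoeffding's inequality \cite{Hoe} bounds the probability that an average of $t$ terms deviates from its mean by $\varepsilon$ by a quantity of the form $2\exp\{-c\varepsilon^2t\}$. Sandri\'c and \v Sebek \cite{SS} proved such a bound for bounded Lipschitz functions of a possibly non-irreducible Markov model, assuming that its Wasserstein distance to equilibrium is integrable in time, uniformly in the starting point. They then passed to subordinate models, that is, to models observed along an independent increasing random walk or L\'evy process. They did so by checking that the Wasserstein assumption survives the time change.

It is natural to ask whether that assumption is needed for this last step. Does Hoeffding's inequality itself pass to the subordinate model? Apart from the obvious obstruction of periodicity, one might expect that it does, since subordination adds randomness and long gaps between observations should only help.

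In this article, we show that it does not, and we find the order of the worst possible loss. Rare long jumps of the subordinator can cancel the drift of its short jumps modulo a period of the model, and they can do so for infinitely many periods at once. This can turn $\varepsilon^2$ into $\varepsilon^{4-o(1)}$, and for aperiodic steps nothing worse than $\varepsilon^4$ can happen. The intermediate cases are described by one integral.

\section{Main results}\label{S2}

Let $\T=\ZZ_+$ or $\R_+$, and let $\uptau$ be the counting or the Lebesgue measure, respectively. As in \cite{SS}, a Markov model is a time-homogeneous, conservative and progressively measurable strong Markov process $\{X_t\}_{t\in\T}$ on a Polish space $(\Sp,\mathsf d)$. We assume that it has an invariant probability measure $\uppi$. For bounded measurable $f\colon\Sp\to\R$ put
$$\bar f\df f-\uppi(f),\qquad A_t(f)\df\int_{[0,t)}\bar f(X_s)\,\uptau(\D s).$$
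We say that $f$ satisfies \emph{Hoeffding's inequality with constant $\kappa$} if $\|\bar f\|_\infty\le\kappa$ and
\begin{equation}\label{H}
\Prob_x\bigl(|A_t(f)|>\kappa\varepsilon t\bigr)\le2\E^{-\varepsilon^2t},\qquad x\in\Sp,\ t\in\T,\ \varepsilon>0.
\end{equation}
Integrating the tail gives
\begin{equation}\label{H2}
\Ex_x\bigl[A_t(f)^2\bigr]\le2\kappa^2t,\qquad x\in\Sp,\ t\in\T.
\end{equation}

Let $\T_S=\ZZ_+$ or $\R_+$, and let $\{S_t\}_{t\in\T_S}$ be a $\T$-valued subordinator independent of the model. Thus $S_0=0$, the paths are non-decreasing and right-continuous, and the increments are stationary and independent. The subordinate model $\{X_{S_t}\}_{t\in\T_S}$ is Markov with invariant measure $\uppi$, and we denote its additive functional by $A^S_t(f)$. We call $\xi\df S_1$ the \emph{step}. It is \emph{admissible} if
\begin{itemize}
\item $\T=\ZZ_+$ and the greatest common divisor of its support is $1$ (it is aperiodic), or
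\item $\T=\R_+$ and some convolution power of its law has a non-trivial absolutely continuous component (it is spread out).
\end{itemize}
Some such condition is necessary: a rotation of period $d$ satisfies Hoeffding's inequality, and it is frozen by a step with values in $d\ZZ_+$.

For $s>0$ define
$$\sigma^2(s)\df\Ex[\xi^2;\xi\le s]+\frac{\Ex[\xi;\xi\le s]^2}{\Prob(\xi>s)},$$
with $\sigma^2(s)\df\infty$ if $\Prob(\xi>s)=0$. This is the smallest variance of a centered random variable that agrees with $\xi$ on $\{\xi\le s\}$. It is non-decreasing in $s$. Finally, let
$$J(R)\df1+\int_0^R\frac{\D s}{1+\sigma^2(s)},\qquad R\in[0,\infty].$$
By concavity, $J(KR)\le KJ(R)$ for $K\ge1$.

\begin{theorem}\label{T1}
Let $\xi$ be admissible. There is $c>0$, depending only on $\T$ and the law of $\xi$, with the following property. If a function $f$ of a Markov model satisfies Hoeffding's inequality with constant $\kappa$, then
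$$\Prob_x\bigl(|A^S_t(f)|>\kappa\varepsilon t\bigr)\le2\exp\left\{-\frac{c\,\varepsilon^2t}{J(\varepsilon^{-2})}\right\},\qquad x\in\Sp,\ t\in\T_S,\ \varepsilon>0.$$
\end{theorem}

One deterministic model shows that this is sharp. Let $\G=\ZZ$ or $\R$ be the group generated by $\T$, and put $\iota(t)\df(\E^{2\pi\I t/2^k})_{k\ge1}$. Let $\Sp$ be the closure of $\iota(\G)$ in the countable product of unit circles. This is a compact group, with Haar measure $\uppi$. Set
$$\mathsf d(x,y)\df\sum_{k\ge1}2^{-k/2}|x_k-y_k|,\qquad X_t\df\iota(t)X_0.$$
We call this model the \emph{adding machine}. It is not irreducible, since it never leaves a coset of the proper subgroup $\iota(\G)$. We check in Section \ref{S5} that every Lipschitz function $f$ of this model satisfies Hoeffding's inequality with constant $50\,\Lip(f)$.

\begin{theorem}\label{T2}
Let $\T_S=\ZZ_+$, let $\xi$ be admissible with $J(\infty)=\infty$, and let $\delta\in(0,1/2]$. On an extension of the probability space there is an admissible $\xi'$ with $|\xi'-\xi|\le\delta\xi$ such that the adding machine, subordinated by the random walk $\{S'_n\}_{n\in\ZZ_+}$ with step $\xi'$, has the following properties.
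\begin{itemize}
\item[(i)] There are $C,\varepsilon_0>0$ such that for every $\varepsilon\in(0,\varepsilon_0]$ some $1$-Lipschitz function $f_\varepsilon$ satisfies
$$\Prob_x\bigl(A^{S'}_n(f_\varepsilon)>\varepsilon n\bigr)\ge\exp\left\{-\frac{C\varepsilon^2n}{J(\varepsilon^{-2})}\right\},\qquad x\in\Sp,\ n\ge C\varepsilon^{-2}J(\varepsilon^{-2}).$$
\item[(ii)] The $1$-Lipschitz function $f_*(x)\df\sum_{k\ge1}2^{-k/2}\Rea x_k$ satisfies $\Ex_\uppi[A^{S'}_n(f_*)^2]/n\to\infty$.
\end{itemize}
\end{theorem}

The perturbation changes $J$ by a bounded factor only (see \eqref{stab}), so the bounds in the two theorems match. We say that a step \emph{preserves Hoeffding's inequality} if every function of every Markov model which satisfies the inequality still satisfies it after subordination, possibly with another constant.

\begin{corollary}\label{C1}
Let $\T_S=\ZZ_+$, let $\xi$ be admissible and let $\delta\in(0,1/2]$. All admissible $\xi'$ with $|\xi'-\xi|\le\delta\xi$ preserve Hoeffding's inequality if, and only if,
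$$\int_0^\infty\frac{\D s}{1+\sigma^2(s)}<\infty.$$
\end{corollary}

The perturbation cannot be omitted from this statement. Example \ref{E2} gives two steps within a factor $1+\delta$ of each other, of which exactly one preserves the inequality.

\begin{corollary}\label{C2}
\begin{itemize}
\item[(i)] Let $\xi$ be admissible with $\Ex[\xi^p]<\infty$ for some $p\in[0,1]$ (no restriction if $p=0$). Then, in the setting of Theorem \ref{T1},
$$\Prob_x\bigl(|A^S_t(f)|>\kappa\varepsilon t\bigr)\le2\exp\{-c\,\varepsilon^{4-2p}t\}.$$
In particular, an admissible step with finite mean preserves Hoeffding's inequality.
\item[(ii)] Let $\T_S=\ZZ_+$ and $p\in[0,1)$. There is an admissible step with finite $p$-th moment such that, for the subordinate adding machine, no bound of the form $C\exp\{-c\varepsilon^\theta t\}$ with $\theta<4-2p$ holds uniformly over $1$-Lipschitz functions.
\item[(iii)] Let $\T_S=\ZZ_+$, and let $W\colon\R_+\to[1,\infty)$ be non-decreasing with $W(s)=o(s)$. There is an admissible $\xi$ with $\Ex[W(\xi)]<\infty$ which does not preserve Hoeffding's inequality.
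\end{itemize}
\end{corollary}

The failure is not confined to deterministic models. In Example \ref{E3} it occurs for chains that converge in the Wasserstein distance at the uniform rate $t^{-a}$, for any $a<1/2$. For $a>1/2$ and steps $\xi\ge1$ it cannot occur for bounded Lipschitz functions.

\section{Literature review}\label{S3}

Hoeffding's inequality for Markov models is usually derived from a spectral gap (see \cite{LP,FJS}) or from a bounded solution of the Poisson equation, as in Glynn and Ormoneit \cite{GO}. The closest work to ours, \cite{SS}, follows the second route under the assumption
$$\gamma\df\sup_{x\in\Sp}\int_\T\mathscr W\bigl(\mathcal P^t(x,\cdot),\uppi\bigr)\uptau(\D t)<\infty,$$
where $\mathcal P^t$ is the transition function and $\mathscr W$ is the $\mathrm L^1$-Wasserstein distance. Its argument gives \eqref{H} with $\kappa$ a multiple of $\Lip(f)\gamma+\|f\|_\infty$. (In the bound printed in the arXiv version this quantity should be squared.) Chen, Gupta, Sun and Shroff \cite{CGSS} replace $\mathscr W$ by a general integral probability metric. For bounded, centered, adapted stationary sequences with partial sums $Z_n$, Peligrad, Utev and Wu \cite{PUW} need only $\sum_nn^{-3/2}\|\Ex[Z_n|\mathcal F_0]\|_\infty<\infty$. Theorem \ref{T1} requires none of these conditions. Inequality \eqref{H} gives only $|\Ex_x[A_n(f)]|=O(\sqrt n)$, which just misses the last one.

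The results on subordination that we know transfer a rate of convergence $r(t)$ to the rate $\Ex[r(S_t)]$; see Deng, Schilling and Song \cite{DSS} and, for the Wasserstein distance, \cite{APS,SS}. In time series analysis the same operation is called renewal sampling. Philippe and Viano \cite{PV} show that it preserves absolute summability of covariances and that heavy-tailed steps reduce long memory. Brandes, Curato and Stelzer \cite{BCS} treat mixing and weak dependence coefficients. These arguments rest on decay in absolute value, whereas \eqref{H} may hold through cancellation alone. To our knowledge, the inheritance of \eqref{H} itself has not been studied.

Several ingredients of our proofs are borrowed. The martingale decomposition is that of \cite{GO,SS}. Lemma \ref{L4} is a form of the John--Nirenberg inequality for processes; see L\^e \cite{Le}. Starting the walk at a near maximum, as in Lemma \ref{L3}, goes back to the proof of the renewal theorem in \cite{EFP}. The role of resonances for random walks on the circle is well known; see Berkes and Borda \cite{BB}. We also do not claim as new the fact that $|1-\Ex[\E^{\I u\xi}]|/|u|$ can be arbitrarily small near $u=0$ when $\Ex[\xi]=\infty$. We recall such examples being attributed to Littlewood and Hal\'asz, but have not consulted the originals.

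\section{Proof of Theorem \ref{T1}}\label{S4}

In this section, $c$ and $C$ are positive constants that depend only on $\T$ and the law of $\xi$ and may change from line to line. The norm $\|\cdot\|$ is the supremum norm. Write
$$q_j\df\Prob(\xi>2^j),\quad m_j\df\Ex[\xi;\xi\le2^j],\quad V_j\df\Ex[\xi^2;\xi\le2^j],\quad\sigma_j^2\df\sigma^2(2^j),\quad a_j\df2^j/\sigma_j^2,$$
and fix an integer $j_0\ge0$ with $m_{j_0}>0$. Since $\sigma^2$ is monotone,
\begin{equation}\label{dyadic}
cJ(R)\le1+\sum_{j\ge j_0,\ 2^j\le R}a_j\le CJ(R),\qquad R\ge1.
\end{equation}
We begin with two elementary lemmas.

\begin{lemma}\label{L1}
Let $\zeta$ be square integrable, with $\zeta\ge\xi$ on $\{\xi\le s\}$. If $\Ex[\zeta]<\Ex[\xi;\xi\le s]/2$, then $\Ex[\zeta^2]\ge\sigma^2(s)/4$.
\end{lemma}

\begin{proof}
We have $\Ex[\zeta;\xi>s]<-\Ex[\xi;\xi\le s]/2$. Hence $\Prob(\xi>s)>0$ and, by the Cauchy--Schwarz inequality, $\Ex[\zeta^2;\xi>s]\ge\Ex[\xi;\xi\le s]^2/(4\Prob(\xi>s))$. Also $\Ex[\zeta^2;\xi\le s]\ge\Ex[\xi^2;\xi\le s]$.
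\end{proof}

Suppose that $|\xi'-\xi|\le\xi/2$, and mark the quantities belonging to $\xi'$ with a prime. Apply Lemma \ref{L1} to twice the centered variable that attains $\sigma'^2(2s)$. This gives $\sigma'^2(2s)\ge\sigma^2(s)/16$, an inequality which is trivial when $\sigma'^2(2s)=\infty$ or $\Ex[\xi;\xi\le s]=0$. Thus $J'\le32J$. On $\{\xi'\le s\}$ we have $\xi\le2s$ and $2\xi\ge\xi'$, so the same argument applies with the roles exchanged. Therefore
\begin{equation}\label{stab}
J(R)/32\le J'(R)\le32J(R).
\end{equation}

For $K\ge1$ and $j\ge j_0$ let
$$\mathcal I_K\df\{j\ge j_0\colon2^jm_j\le K\sigma_j^2\},\qquad w_j\df\min\left\{\frac1{m_j},\frac{2^jq_j+2^{-j}V_j}{m_j^2}\right\}.$$
Roughly, $\mathcal I_K$ is the set of scales at which the drift of the short jumps cannot be cancelled. The next lemma says that these scales are harmless.

\begin{lemma}\label{L2}
For every $K\ge1$ the series $\sum_{j\in\mathcal I_K}w_j$ and $\sum_{j\in\mathcal I_K}a_j$ converge.
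\end{lemma}

\begin{proof}
Put $\bar m_j\df m_j+2^jq_j=\int_0^{2^j}\Prob(\xi>s)\D s$. For $j>j_0$ we have $2^jq_j\le2(\bar m_j-\bar m_{j-1})$, so $\sum_j2^jq_j/\bar m_j^2<\infty$ by telescoping. Next, $V_j\le2^{j_0}m_{j_0}+\sum_{j_0<i\le j}2^i(m_i-m_{i-1})$, whence
$$\sum_{j\ge j_0}\frac{2^{-j}V_j}{m_j^2}\le\frac2{m_{j_0}}+2\sum_{i>j_0}\frac{m_i-m_{i-1}}{m_i^2}<\infty.$$
If $j\in\mathcal I_K$, then $2^jm_j\le2KV_j$ or $2^jq_j\le2Km_j$. In the first case $w_j\le2K2^{-j}V_j/m_j^2$. In the second, $w_j\le(2K+1)^22^jq_j/\bar m_j^2+2^{-j}V_j/m_j^2$. This proves the first claim. For $j\in\mathcal I_K$ we have $a_j\le K/m_j$ and $a_j\le2^jq_j/m_j^2$, so $a_j\le Kw_j$.
\end{proof}

Let $Qg(y)\df\Ex[g(y+\xi)]$. The spectrum of a bounded function on $\R$ is the support of its distributional Fourier transform. Let $\mathcal B_j$ be the space of bounded continuous $g\colon\R\to\R$ with spectrum in $\{2^{-j-6}\le|u|\le2^{-j-2}\}$. It is invariant under $Q$ and under differentiation, and
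\begin{equation}\label{Bern}
c2^{-j}\|g\|\le\|g'\|\le2^{-j-2}\|g\|,\qquad g\in\mathcal B_j.
\end{equation}
The upper bound is Bernstein's inequality (see \cite{Kat}). The lower bound follows by convolving $g'$ with a dilate of a fixed Schwartz function whose Fourier transform equals $1/(\I u)$ near $\{2^{-6}\le|u|\le2^{-2}\}$. The next lemma is the key estimate.

\begin{lemma}\label{L3}
Let $j\ge j_0$ and $\rho_j\df2^j(a_j+1/m_j)$. Then $\|g\|\le C\rho_j\|(I-Q)g\|$ for all $g\in\mathcal B_j$.
\end{lemma}

\begin{proof}
Put $s\df2^j$, assume $\|g\|=1$, and take any $b>\|(I-Q)g\|$. By \eqref{Bern}, $\lambda\df s\|g'\|\ge c$, $\|g''\|\le\lambda/(4s^2)$ and $\|(I-Q)g'\|\le b/(4s)$. Changing the sign of $g$ if necessary, choose $y_0$ with $g'(y_0)\ge3\lambda/(4s)$. Let $N\df\lceil\lambda/b\rceil$. For $0\le k<N$,
$$Q^kg'(y_0)\ge\frac{3\lambda}{4s}-\frac{kb}{4s}\ge\frac\lambda{2s}.$$
Let $Y$ be independent of $\xi$, with law $N^{-1}\sum_{k=0}^{N-1}\Prob(y_0+S_k\in\cdot)$. Then $\Ex[g'(Y+y)]\ge\lambda/(4s)$ for $y\in[0,s]$, so
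$$\Delta(y)\df\Ex[g(Y+y)-g(Y)]\ge\frac{\lambda y}{4s},\qquad y\in[0,s].$$
On the other hand, $\Ex[\Delta(\xi)]=\Ex[(Q-I)g(Y)]\le b$. By Jensen's inequality and telescoping,
\begin{align*}
\Ex[\Delta(\xi)^2]&\le\Ex\bigl[(g(Y+\xi)-g(Y))^2\bigr]\\
&=\Ex\bigl[(Q-I)(g^2)(Y)\bigr]+2\Ex\bigl[g(Y)(I-Q)g(Y)\bigr]\le\frac1N+2b\le Cb.
\end{align*}
Lemma \ref{L1} with $\zeta=4s\Delta(\xi)/\lambda$ now shows that $m_j\le Csb$ or $\sigma_j^2\le Cs^2b$. In both cases $1\le C\rho_jb$.
\end{proof}

\begin{proposition}\label{P1}
Let $\T_S=\ZZ_+$, and assume $\|\bar f\|\le\kappa$ and \eqref{H2}. Then for all $x\in\Sp$, $n\in\ZZ_+$ and $R\ge1$,
$$\Ex_x\bigl[A^S_n(f)^2\bigr]^{1/2}\le C\kappa\left(\sqrt R\,J(R)+\frac n{\sqrt R}\right).$$
\end{proposition}

\begin{proof}
We may take $\kappa=1$. We may also take $R\ge2^{j_0}$, since otherwise $|A_n^S(f)|\le n$ suffices.

\emph{Step 1: decomposition into scales.} Let $\mathcal H\df\mathrm L^2(\Prob_x)$ be the Hilbert space of the original model, with norm $|\cdot|$, and extend $\uptau$ to the Haar measure of $\G$. Define $F\colon\G\to\mathcal H$ by $F(t)\df\bar f(X_t)$ for $t\ge0$ and $F(t)\df0$ for $t<0$. This map is strongly measurable, because the model is jointly measurable. For an $\mathcal H$-valued function $G$ put $T(G)\df\sum_{k=0}^{n-1}G(S_k)$. By independence, $\Ex_x[A_n^S(f)^2]=\Ex[|T(F)|^2]$. By \eqref{H2} and the Markov property,
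\begin{equation}\label{int}
\Bigl|\int_UF\,\D\uptau\Bigr|\le\sqrt{2\uptau(U)}\quad\text{for every bounded interval }U.
\end{equation}

Fix a real even Schwartz function $\phi$ with $0\le\hat\phi\le1$, $\hat\phi=1$ on $[-1/16,1/16]$ and $\hat\phi=0$ outside $[-1/8,1/8]$. For $j\ge0$ let $\phi_j(y)\df2^{-j}\phi(2^{-j}y)$ and
$$\Lambda_j(y)\df\int_\G\phi_j(y-t)F(t)\,\uptau(\D t),\qquad y\in\R.$$
Integration by parts and \eqref{int} give $\|\Lambda_j\|\le\int_\R|\phi_j'(v)|\sqrt{2(|v|+1)}\,\D v\le C2^{-j/2}$. Let $j_1$ be the least integer with $2^{j_1}>R$. On $\G$ we have
$$F=F_*+\sum_{j_0\le j<j_1}F_j+\Lambda_{j_1},\qquad F_*\df F-\Lambda_{j_0},\quad F_j\df\Lambda_j-\Lambda_{j+1}.$$
Here $|T(\Lambda_{j_1})|\le Cn/\sqrt R$ and $\|F_j\|\le C2^{-j/2}$. Every scalar function $\langle F_j,e\rangle$, $e\in\mathcal H$, has spectrum in $\{2^{-j-5}\le|u|\le2^{-j-3}\}$.

\emph{Step 2: the Poisson equation.} Let $\mu$ be the law of $-\xi$, so that $Qg=\mu*g$. Let $\Phi_i$ be the finite signed measure $\phi_i\,\D\uptau$ on $\G$. Its Fourier transform is $\hat\phi(2^iu)$, extended $2\pi$-periodically if $\G=\ZZ$. We claim that there is a finite signed measure $\nu_i$ on $\G$ with
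$$(\updelta_0-\mu)*\nu_i=\updelta_0-\Phi_i.$$
We use Wiener's lemma (see \cite{Kat}): a finite measure on $\ZZ$, or a measure on $\R$ of the form $\updelta_0$ plus an integrable density, is invertible under convolution if its Fourier transform has no zeros.

Take $k=1$ if $\G=\ZZ$. Otherwise take $k$ with $\mu^{*k}=\alpha+\beta$, where $\alpha\ne0$ is the absolutely continuous part. By admissibility, the transform of $\omega\df\updelta_0-\mu^{*k}+\Phi_{i+1}$ has positive real part everywhere. So $\omega$ is invertible; if $\G=\R$, one first factors out $\updelta_0-\beta$, which is invertible because $\beta$ has mass less than $1$. Since $\Phi_{i+1}*(\updelta_0-\Phi_i)=0$, the measure $\nu_i\df\omega^{-1}*(\updelta_0-\Phi_i)*\sum_{l=0}^{k-1}\mu^{*l}$ proves the claim.

Put $H_*\df\nu_{j_0}*F$ and $H_j\df\nu_{j+3}*F_j$. Then $(I-Q)H_*=F_*$ on $\G$ and $\|H_*\|\le C$. Since $\Phi_{j+3}*F_j=0$, we also have $(I-Q)H_j=F_j$ on $\R$. The spectrum of $H_j$ lies in the same band as that of $F_j$. Lemma \ref{L3}, applied to $\langle H_j,e\rangle$ for unit vectors $e$, gives
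$$\|H_j\|\le Ch_j,\qquad h_j\df2^{-j/2}\rho_j=2^{j/2}(a_j+1/m_j).$$
By \eqref{dyadic},
$$D\df\sum_{j_0\le j<j_1}h_j\le C\sqrt R\,J(R).$$
Now write
$$T(F_j)=H_j(0)-H_j(S_n)+M^j,\qquad M^j\df\sum_{k=0}^{n-1}\bigl(H_j(S_{k+1})-QH_j(S_k)\bigr),$$
where $M^j$ is a sum of martingale differences. The boundary terms contribute at most $CD$ in total. The same decomposition gives $\Ex[|T(F_*)|^2]\le Cn$.

\emph{Step 3: covariances.} We have $\Ex[\langle M^i,M^j\rangle]=\sum_{k=0}^{n-1}Q^k\Gamma_{ij}(0)$, where
\begin{gather*}
\Gamma_{ij}\df Q\langle H_i,H_j\rangle-\langle QH_i,QH_j\rangle=(Q-I)\langle H_i,H_j\rangle+G_{ij},\\
G_{ij}\df\langle F_i,H_j\rangle+\langle QH_i,F_j\rangle.
\end{gather*}
The contribution of $(Q-I)\langle H_i,H_j\rangle$ telescopes and is at most $Ch_ih_j$ in absolute value. Moreover, $\|G_{ij}\|\le C2^{-(i+j)/2}(\rho_i+\rho_j)$.

Let $j\ge i+3$. Spectra add under multiplication, so expanding the inner products in an orthonormal basis shows that $G_{ij}\in\mathcal B_i$. The image of $\sum_{k=0}^{n-1}Q^kG_{ij}$ under $I-Q$ has norm at most $2\|G_{ij}\|$. Hence Lemma \ref{L3} gives
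$$\bigl|\Ex[\langle M^i,M^j\rangle]\bigr|\le Ch_ih_j+C\rho_i\|G_{ij}\|\le C\bigl(h_ih_j+2^{(i-j)/2}h_i^2\bigr).$$
The sum over all such pairs is at most $CD^2$.

For $i=j$, the bound on $G_{jj}$ gives
\begin{equation}\label{diag}
\Ex[|M^j|^2]\le Ch_j^2+Cn(a_j+1/m_j).
\end{equation}
If $j\notin\mathcal I_1$, then $1/m_j\le a_j$. If $j\in\mathcal I_1$, then $a_j\le1/m_j$, and by \eqref{Bern} we also have
$$\Gamma_{jj}(y)\le\Ex\bigl[|H_j(y+\xi)-H_j(y)|^2\bigr]\le Ch_j^2(q_j+4^{-j}V_j)\le C\,\frac{2^jq_j+2^{-j}V_j}{m_j^2}.$$
Together with \eqref{diag}, this gives $\Ex[|M^j|^2]\le Ch_j^2+Cnw_j$ for $j\in\mathcal I_1$. By Lemma \ref{L2} and \eqref{dyadic}, the diagonal terms sum to at most $C(D^2+nJ(R))$.

Splitting the indices $j$ into three residue classes modulo $3$, we conclude that
$$\Ex[|T(F)|^2]^{1/2}\le C\bigl(D+\sqrt{nJ(R)}+n/\sqrt R\bigr).$$
It remains to note that $2\sqrt{nJ(R)}\le\sqrt RJ(R)+n/\sqrt R$.
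\end{proof}

\begin{lemma}\label{L4}
Let $\{Y_k\}_{k\in\ZZ_+}$ be a Markov chain, $Z_n\df\sum_{k=0}^{n-1}g(Y_k)$, $N\ge1$ an integer and $B>0$. If $\Ex_x[|Z_n|]\le B$ for all $x$ and all $n\le N$, then $\Ex_x[\exp\{|Z_n|/(25B)\}]\le2^{\lceil n/N\rceil}$ for all $x$ and $n$.
\end{lemma}

\begin{proof}
Taking $n=1$ gives $|g|\le B$. Let $Z^*\df\max_{n\le N}|Z_n|$, and let $\vartheta$ be the first $n$ with $|Z_n|>6B$. On $\{\vartheta\le N\}$, the event $|Z_N-Z_\vartheta|\le2B$ has conditional probability at least $1/2$ given the past up to $\vartheta$. Hence
$$\Prob_x(\vartheta\le N)\le2\Prob_x(|Z_N|>4B)\le1/2.$$
Since $|Z_\vartheta|\le7B$, the strong Markov property and induction give $\Prob_x(Z^*>7kB)\le2^{-k}$. As $\E^{7/25}<4/3$, it follows that $\Ex_x[\E^{Z^*/(25B)}]\le\sum_{k\ge1}(2/3)^k=2$. Apply this to successive blocks of length $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
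For $\varepsilon>1$ the probability is zero, so let $\varepsilon\le1$. For $R\ge1$ put $N\df\lceil RJ(R)\rceil$. By Proposition \ref{P1}, the chain $\{X_{S_k}\}_{k\in\ZZ_+}$ and the function $\bar f$ satisfy the assumption of Lemma \ref{L4} with $B\df C_0\kappa N/\sqrt R$, for a constant $C_0\ge1$. Thus, if $\T_S=\ZZ_+$,
\begin{equation}\label{mgf}
\Ex_x\bigl[\exp\{|A_t^S(f)|/(25B)\}\bigr]\le2^{\lceil t/N\rceil}.
\end{equation}
If $\T_S=\R_+$, write
$$A_t^S(f)=\int_0^1\sum_{k\in\ZZ_+,\ k+r<t}\bar f(X_{S_{k+r}})\,\D r.$$
For each $r$ the sum runs over at most $\lceil t\rceil$ steps of a chain with the same transition function as before. So \eqref{mgf} holds in this case too, by Jensen's inequality.

Choose $\sqrt R=50C_0/\varepsilon$, so that $25B=\kappa\varepsilon N/2$. Markov's inequality gives
$$\Prob_x\bigl(|A_t^S(f)|>\kappa\varepsilon t\bigr)\le2^{1+t/N}\E^{-2t/N}\le2\E^{-t/N}.$$
Finally, $N\le2RJ(R)\le C\varepsilon^{-2}J(\varepsilon^{-2})$.
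\end{proof}

\section{Proofs of Theorem \ref{T2} and the corollaries}\label{S5}

We first verify \eqref{H} for the adding machine. Its points satisfy $x_{k+1}^2=x_k$. Hence two points with the same $k$-th coordinate are at distance at most $5\cdot2^{-k/2}$, and the diameter is at most $5$. If $s$ is uniform on $[0,2^k)\cap\T$, then the $k$-th coordinate of $X_s$ has the law of $x_k$ under $\uppi$. Therefore $|A_{2^k}(f)|\le5\,\Lip(f)2^{k/2}$ for $k\ge1$, from every starting point. Writing $t$ as a sum of distinct numbers $2^k$, $k\ge1$, and a remainder less than $2$, we obtain $|A_t(f)|\le25\,\Lip(f)\sqrt t$. With $\kappa=50\,\Lip(f)$, the left side of \eqref{H} vanishes when $\varepsilon^2t\ge1/4$, and the right side exceeds $1$ otherwise.

\begin{proof}[Proof of Theorem \ref{T2}]
We keep the notation of Section \ref{S4}. Constants may now depend also on $\delta$, but never on $R$. Since $J(\infty)=\infty$, all $q_j$ are positive.

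\emph{Step 1: construction of $\xi'$.} Fix an integer $L\ge j_0$ so large that $2^{1-L}\le\delta$ and the law of $\xi$ restricted to $[0,2^L]$ still satisfies the admissibility condition. For $j\ge L$ let
$$\eta_j\df\xi\,\mathbf 1_{\{\xi\le2^j\}}-\frac{m_j}{q_j}\mathbf 1_{\{\xi>2^j\}},\qquad d_j\df\eta_{j+1}-\eta_j.$$
Then $\Ex[\eta_j]=0$ and $\Ex[\eta_j^2]=\sigma_j^2$. The variable $d_j$ is centered and vanishes outside $\{\xi>2^j\}$, where $\eta_j$ is constant. Hence $\Ex[d_j^2]=\sigma_{j+1}^2-\sigma_j^2$. Moreover, $d_j>2^j$ on $\{2^j<\xi\le2^{j+1}\}$ and $d_j\le0$ elsewhere, so
\begin{equation}\label{dj}
\Ex[|d_j|]=2\Ex[d_j^+]\le2^{1-j}(\sigma_{j+1}^2-\sigma_j^2).
\end{equation}

To \emph{round} a number $y$ to $h\ZZ$ means to replace it by one of the two neighboring points of $h\ZZ$, chosen at random with mean $y$; points of $h\ZZ$ are left unchanged. The variance of the result is at most $\min\{h^2,h|y|\}$. Conditionally on $\xi$ and independently, round each $d_j$ to $2^{j-L}\ZZ$, and call the result $\tilde d_j$. Let $\tilde\eta_L\df\xi$ on $\{\xi\le2^L\}$, and on the complement let $\tilde\eta_L$ be an independent rounding of $\eta_L$ to $\ZZ$. Put
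$$\tilde\eta_j\df\tilde\eta_L+\sum_{L\le i<j}\tilde d_i,\qquad\xi'\df\lim_{j\to\infty}\tilde\eta_j.$$
The sequence is eventually constant, because $\tilde d_i=0$ once $2^i\ge\xi$. On $\{\xi\le2^L\}$ we have $\xi'=\xi$. On the complement $\xi'$ is an integer and
$$|\xi'-\xi|\le1+\sum_{i\ge L,\ 2^i<\xi}2^{i-L}\le2^{1-L}\xi\le\delta\xi.$$
So $\xi'$ is $\T$-valued and admissible. Further, $\Ex[\tilde\eta_j]=0$, and by \eqref{dj},
$$\Ex[\tilde\eta_j^2]\le\sigma_j^2+1+\sum_{L\le i<j}2^{i-L}\Ex[|d_i|]\le1+2\sigma_j^2.$$
The point of the construction is that $\xi'-\tilde\eta_{k+L}\in2^k\ZZ$ for every $k\ge1$. Modulo $2^k$, the positive step $\xi'$ is therefore a centered one. Since $|\E^{\I v}-1-\I v|\le v^2/2$, the numbers $z_k\df\Ex[\E^{2\pi\I\xi'/2^k}]$ satisfy
\begin{equation}\label{zk}
|1-z_k|\le C4^{-k}\sigma_{k+L}^2,\qquad k\ge1.
\end{equation}

\emph{Step 2: selection of scales.} Let $\ell\df L+3$ and $\mathcal D\df\{j\ge L\colon\sigma^2_{j+\ell}\le2^{\ell+1}\sigma_j^2\}$. By \eqref{zk}, there is $C_1\ge1$ such that
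$$|1-z_{j+3}|\le C_14^{-j}\sigma_j^2,\qquad j\in\mathcal D.$$
Let $\mathcal G\df\mathcal D\setminus\mathcal I_{16C_1}$. For $j\in\mathcal G$ consider $\zeta\df2^{j+2}\sin(2\pi\xi'/2^{j+3})$. On $\{\xi\le2^j\}$ the angle lies in $[0,\pi/2]$, so $\zeta\ge2\xi'\ge\xi$ there. Also
$$|\Ex[\zeta]|\le2^{j+2}|1-z_{j+3}|\le4C_12^{-j}\sigma_j^2<m_j/4.$$
Lemma \ref{L1} and $m_j^2\le\sigma_j^2$ give $\mathrm{Var}(\zeta)\ge\sigma_j^2/8$. Therefore $1-|z_{j+3}|^2\ge4^{-j-2}\mathrm{Var}(\zeta)\ge c4^{-j}\sigma_j^2$. Using $1-|z|^2\le2|1-z|$ for $|z|\le1$, we obtain
\begin{equation}\label{good}
\frac1{|1-z_{j+3}|}\le C2^ja_j,\qquad\frac{1-|z_{j+3}|^2}{|1-z_{j+3}|^2}\ge c2^ja_j,\qquad j\in\mathcal G.
\end{equation}

For all $j\ge L$ we have $a_{j+\ell}\le2^\ell a_j$, and $a_{j+\ell}\le a_j/2$ if $j\notin\mathcal D$. With all sums restricted to $j\ge L$ and $2^j\le R$, this gives
$$\sum_ja_j\le C+\sum_ja_{j+\ell}\le C+2^\ell\sum_{j\in\mathcal D}a_j+\frac12\sum_ja_j.$$
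Combining this with Lemma \ref{L2}, \eqref{dyadic} and $J(\infty)=\infty$, we get
\begin{equation}\label{mass}
\sum_{j\in\mathcal G,\ 2^j\le R}a_j\ge cJ(R)\quad\text{for all large }R.
\end{equation}

\emph{Step 3: the stationary variance.} Fix a large $R$. Put $B\df\sqrt RJ(R)$, $\mathcal K\df\{j+3\colon j\in\mathcal G,\ 2^j\le R\}$ and
$$f(x)\df\sum_{k\in\mathcal K}2^{-k/2}\Rea x_k,\qquad g(x)\df\sum_{k\in\mathcal K}2^{-k/2}\Rea\frac{x_k}{1-z_k}.$$
Then $\Lip(f)\le1$ and $\uppi(f)=0$. By \eqref{good} and \eqref{dyadic}, $\|g\|\le CB$. Write $Y_n\df X_{S'_n}$ and $A_n\df A_n^{S'}(f)$. The character $x_k$ is an eigenfunction of the chain $\{Y_n\}_{n\in\ZZ_+}$ with eigenvalue $z_k$. So $g$ solves the Poisson equation for $f$, and
$$M_n\df A_n+g(Y_n)-g(Y_0)$$
is a martingale. By the orthogonality of characters, \eqref{good} and \eqref{mass},
\begin{equation}\label{var}
\Ex_\uppi[M_n^2]=\frac n2\sum_{k\in\mathcal K}2^{-k}\frac{1-|z_k|^2}{|1-z_k|^2}\ge cnJ(R).
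\end{equation}
The contributions of different coordinates to $A_n^{S'}(f_*)$ are orthogonal under $\Prob_\uppi$. Hence
$$\liminf_{n\to\infty}\frac{\Ex_\uppi[A_n^{S'}(f_*)^2]}n\ge\liminf_{n\to\infty}\frac{\Ex_\uppi[A_n^2]}n\ge cJ(R).$$
Letting $R\to\infty$ proves (ii).

\emph{Step 4: arbitrary starting points.} Let $N\df\lceil RJ(R)\rceil$, so that $B\le N/\sqrt R\le2B$. By \eqref{stab}, Proposition \ref{P1} applies to $\xi'$ with $J$ in place of $J'$. In particular,
\begin{equation}\label{up}
\Ex_x[A_n^2]^{1/2}\le CB(1+n/N),\qquad x\in\Sp,\ n\in\ZZ_+.
\end{equation}
We have $NJ(R)\ge B^2$. By \eqref{var}, there is an integer $K_1$, independent of $R$, such that for $n_1\df K_1N$ the function $\Psi(x)\df\Ex_x[A_{n_1}^2]$ satisfies
$$\uppi(\Psi)\ge4(B+2\|g\|)^2.$$
Translations are isometries, so $\sqrt\Psi$ is $n_1$-Lipschitz. With \eqref{up}, this gives $\Lip(\Psi)\le CNB$.

Now apply Proposition \ref{P1} to the function $\Psi$, with $K_2R$ in place of $R$ and at time $n_2\df K_2^2N\ge K_2RJ(K_2R)$. For every $x$,
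$$\Bigl|\frac1{n_2}\sum_{k=0}^{n_2-1}\Ex_x[\Psi(Y_k)]-\uppi(\Psi)\Bigr|\le\frac{CNB}{\sqrt{K_2R}}\le\frac{CB^2}{\sqrt{K_2}}.$$
Fix an integer $K_2$, independent of $R$, for which the right side is at most $B^2$. Then for every $x$ there is $k<n_2$ with
$$\Ex_x\bigl[(A_{k+n_1}-A_k)^2\bigr]=\Ex_x[\Psi(Y_k)]\ge(B+2\|g\|)^2,$$
and hence $\Ex_x[(M_{k+n_1}-M_k)^2]\ge B^2$. Martingale increments are orthogonal, so $\Ex_x[M_{n_3}^2]\ge B^2$ for $n_3\df n_1+n_2$.

By \eqref{up} and Lemma \ref{L4}, $\Ex_x[M_{n_3}^4]\le CB^4$. H\"older's inequality then gives $\Ex_x[|M_{n_3}|]\ge cB$, and $\Ex_x[M_{n_3}^+]$ is half of $\Ex_x[|M_{n_3}|]$ because $M_{n_3}$ is centered. By the Paley--Zygmund inequality, there is $c_1\in(0,1)$ with
$$\Prob_x(M_{n_3}>c_1B)\ge c_1,\qquad x\in\Sp.$$

\emph{Step 5: conclusion.} Let $k\df\lfloor n/n_3\rfloor$. By the Markov property, \eqref{up} and Chebyshev's inequality, with probability at least $c_1^k/2$ we have both $M_{kn_3}>c_1kB$ and $|A_n-A_{kn_3}|\le CB$. On this event $A_n>c_1kB-CB$. Hence there is $c_2\in(0,1]$ such that
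$$\Prob_x\bigl(A_n>c_2n/\sqrt R\bigr)\ge\E^{-Cn/N},\qquad x\in\Sp,\ n\ge CN.$$
For small $\varepsilon$, take $R\df c_2^2\varepsilon^{-2}$ and $f_\varepsilon\df f$. Since $c_2^4\varepsilon^{-2}J(\varepsilon^{-2})\le N\le2\varepsilon^{-2}J(\varepsilon^{-2})$, this proves (i).
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
If $J(\infty)<\infty$, combine \eqref{stab} with Theorem \ref{T1}. Otherwise, by Theorem \ref{T2}(ii), the function $f_*$ violates \eqref{H2} after subordination, for every $\kappa$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
For $s\ge2^{j_0}$ we have $\sigma^2(s)\ge m_{j_0}^2/\Prob(\xi>s)$. If $p=1$, this gives $J(\infty)<\infty$. If $p<1$, it gives $\sigma^2(s)\ge cs^p$, and so $J(R)\le CR^{1-p}$ for $R\ge1$. Thus (i) follows from Theorem \ref{T1}.

For (iii), take powers of two $1=R_0<R_1<\cdots$, and let
$$\Prob(\xi=R_j)\df\frac{2^{-j-1}}{W(2R_j)},\qquad j\ge1.$$
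Put the remaining mass at $1$ if $\T=\ZZ_+$, and spread it uniformly over $[0,1]$ if $\T=\R_+$. Then $\xi$ is admissible and $\Ex[W(2\xi)]<\infty$. For $j\ge1$ and $s<R_j$,
\begin{equation}\label{lac}
1+\sigma^2(s)\le2^{j+2}R_{j-1}^2W(2R_j).
\end{equation}
Since $W(s)=o(s)$, we get $J(R_j)\to\infty$ if the $R_j$ grow fast enough. The step $\xi'\le2\xi$ from Theorem \ref{T2} proves (iii).

For (ii), take $W(s)\df\max\{1,s^p\}$, and let the $R_j$ grow so fast that $2^jR_{j-1}^2=R_j^{o(1)}$. By \eqref{lac}, $J(R_j)\ge R_j^{1-p-o(1)}$. For $\varepsilon=R_j^{-1/2}$ and all large $n$, the lower bound in Theorem \ref{T2}(i) is then at least $\exp\{-\varepsilon^{4-2p-o(1)}n\}$. Let first $n\to\infty$ and then $j\to\infty$.
\end{proof}

\section{Examples}\label{S6}

We first return to the subordinators considered in \cite{SS}.

\begin{example}[Classical subordinators]\label{E1}
The Poisson process (for $\T=\ZZ_+$) and the geometric $1$-stable subordinator (for $\T=\R_+$) have admissible steps with finite mean. The $\alpha$-stable subordinator, $\alpha\in(0,1)$, has a step with a density, and $\Prob(\xi>s)\sim cs^{-\alpha}$. Hence $\sigma^2(s)\ge cs^{2-\alpha}$ for large $s$, and $J(\infty)<\infty$. By Theorem \ref{T1}, all three preserve Hoeffding's inequality, whether or not the model converges to equilibrium. \qed
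\end{example}

The next example shows the mechanism behind Theorem \ref{T2} in its simplest form.

\begin{example}[A St.\ Petersburg step]\label{E2}
Let $\T=\T_S=\ZZ_+$, $R_0\df1$ and $R_j\df2^{j!}$ for $j\ge1$. Toss a fair coin until the first head, and stake $R_i$ on heads at toss $i=0,1,\dots$. If the first head appears at toss $G$, the total gain is
$$\xi\df R_G-\sum_{i<G}R_i\ge\max\{1,R_G/4\}.$$
This step is admissible, since it can equal $1$. Modulo $R_j$, it agrees with the gain after at most $j$ tosses, which is centered and bounded by $2R_{j-1}$. Hence
$$\bigl|1-\Ex[\E^{2\pi\I\xi/R_j}]\bigr|\le8\pi^2(R_{j-1}/R_j)^2=R_j^{-2+o(1)}.$$
Start the adding machine at the identity and take the $1$-Lipschitz function $f=R_j^{-1/2}\Rea x_{j!}$. For some $n=R_j^{2-o(1)}$ we get
$$\Ex[A_n^S(f)]\ge\tfrac12nR_j^{-1/2}=n^{3/4-o(1)}.$$
By orthogonality, $\Ex_\uppi[A_n^S(f_*)^2]\ge n^2/(8R_j)$ for the same $n$. So $\xi$ does not preserve Hoeffding's inequality.

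Now let $\delta\in(0,1/2]$, and obtain $\xi''$ by adding to $\xi$ a variable which, given $\xi$, is uniform on $\{0,\dots,\lfloor\delta\xi\rfloor\}$. Let $f$ satisfy Hoeffding's inequality for some chain. Condition on all variables defining the subordinator except the uniform one attached to the largest of $\xi_1,\dots,\xi_k$. Then \eqref{H2} gives
$$\bigl|\Ex_x[\bar f(X_{S''_k})]\bigr|\le\sqrt2\,\kappa\,\Ex\Bigl[\bigl(\delta\max_{i\le k}\xi_i\bigr)^{-1/2}\Bigr]\le C\kappa\sum_{j\ge0}R_j^{-1/2}(1-2^{-j-1})^k.$$
The right side is summable in $k$. So the Poisson equation of the subordinate chain has a bounded solution, and Azuma's inequality yields \eqref{H}, as in \cite{GO,SS}. Thus $\xi''$ preserves Hoeffding's inequality, although $\xi\le\xi''\le(1+\delta)\xi$. \qed
\end{example}

We end by asking which Wasserstein rates protect the inequality.

\begin{example}[Polynomial Wasserstein rates]\label{E3}
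Let $\T=\T_S=\ZZ_+$. We consider chains satisfying
\begin{equation}\label{rate}
\sup_{x\in\Sp}\mathscr W\bigl(\mathcal P^t(x,\cdot),\uppi\bigr)\le C(1+t)^{-a},
\end{equation}
and steps $\xi\ge1$. The argument of \cite{SS} gives Hoeffding's inequality for bounded Lipschitz functions of the subordinate chain when $a>1$.

The dyadic argument of \cite{PUW} extends this to all $a>1/2$. Indeed, we may assume $a<1$. Since $S_k\ge k$, we have $|\Ex_x[A_n^S(f)]|\le Cn^{1-a}$. So $b_n\df\sup_x\Ex_x[A_n^S(f)^2]^{1/2}$ satisfies $b_{2n}^2\le2b_n^2+2Cb_nn^{1-a}$, and hence
$$\frac{b_{2n}}{\sqrt{2n}}\le\frac{b_n}{\sqrt n}+Cn^{1/2-a}.$$
Iteration and subadditivity give $b_n\le C\sqrt n$. Lemma \ref{L4}, with $N$ of order $\varepsilon^{-2}$, then yields \eqref{H}.

For $a<1/2$ the conclusion is false, \emph{even if the original chain satisfies Hoeffding's inequality for all Lipschitz functions}. Choose $\beta\in(1,2)$ with $1/(2\beta)\ge a$. Let $\{Y_t\}_{t\in\ZZ_+}$ be the adding machine subordinated by the step with generating function $w+(1-w)^\beta/(2\beta)$. This step has mean $1$ and charges both $0$ and $1$. So, by Corollary \ref{C2}(i), all Lipschitz functions of the non-irreducible chain $\{Y_t\}_{t\in\ZZ_+}$ satisfy Hoeffding's inequality. The characteristic function $\chi$ of the step satisfies
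$$|\chi(u)-\E^{\I u}|\le|u|^\beta,\qquad|\chi(u)|\le\E^{-c|u|^\beta},\qquad|u|\le\pi.$$
The second bound holds near $0$ because $\cos(\pi\beta/2)<0$, and elsewhere because $|\chi|<1$.

To check \eqref{rate}, let $f$ be $1$-Lipschitz, let $f_k$ be its average over the fibers of $x_k$, and put $f_0\df\uppi(f)$. Then $f_k\to f$ uniformly and $\|f_k-f_{k-1}\|\le C2^{-k/2}$. The function $f_k-f_{k-1}$ is a combination of the characters $x_k^l$, $0<|l|\le2^{k-1}$, with coefficients at most $C2^{-k/2}$ in modulus. Hence, for $t\ge1$,
$$\bigl|\Ex_x[\bar f(Y_t)]\bigr|\le C\sum_{k\ge1}2^{-k/2}\min\Bigl\{1,\sum_{l\ge1}\E^{-ct(l2^{-k})^\beta}\Bigr\}\le Ct^{-1/(2\beta)}.$$
By the Kantorovich--Rubinstein theorem, \eqref{rate} holds.

Fix $p\in(1/\beta,1)$, and subordinate $\{Y_t\}_{t\in\ZZ_+}$ by the step $\xi'\ge1$ from the proof of Corollary \ref{C2}(ii). By \eqref{zk} and \eqref{lac}, $|1-z_k|\le2^{-k(2-p-o(1))}$ along the values of $k$ with $2^{k+L}=R_j/2$. With $u=2\pi2^{-k}$, the character $x_k$ has eigenvalue $\tilde z_k\df\Ex[\chi(u)^{\xi'}]$ for the new chain, and
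$$|\tilde z_k-z_k|\le\Ex\bigl[\min\{2,\xi'u^\beta\}\bigr]\le2u^{\beta p}\,\Ex[\xi'^p].$$
So there is $\theta>1$ with $|1-\tilde z_k|\le2^{-\theta k}$ for infinitely many $k$. For such $k$ and $n=\lfloor2^{\theta k-1}\rfloor$ we have $|\sum_{l=0}^{n-1}\tilde z_k^l|\ge n/2$. By orthogonality, the stationary variance of the sum of $n$ values of $f_*$ along the new chain is at least $2^{-k}n^2/8$. This is not $O(n)$, so Hoeffding's inequality fails. We do not settle the boundary case $a=1/2$. \qed
\end{example}

\end{document}
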